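# TRAPPING GROVER ADAPTIVE SEARCH: FIXED ROTATION COUNT SEQUENCES AND REPEATED OBJECTIVE VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover adaptive search can be run with rotation counts fixed in advance. Call such a sequence *safe* if, for every objective function, it reaches a sublevel set occupying a proportion $\alpha$ of the domain with expected effort $O(\alpha^{-1/2})$. We show that a safe deterministic sequence must divide its first $T$ function evaluations among $\Omega((\ln T)^2/(\ln\ln T)^3)$ iterations, and that $O((\ln T)^2)$ iterations suffice. With random counts, $O(\ln T)$ suffice. The benefit-to-cost sequence of Baritompa, Bulger and Wood uses only $O(\ln T\ln\ln T)$ iterations, and so is unsafe. Indeed, for each $\varepsilon\in(0,1)$ and all large $N$, its expected effort is at least $N^{1-\varepsilon}$ on some function of $N$ points having at least $N^{1-\varepsilon}$ global minimisers. The same sequence does have expected effort $O(\alpha^{-1/2})$ under a continuous uniform range distribution, and on every two-valued function.

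**Key words.** Diophantine approximation, global optimisation, Grover adaptive search, Markov chains, quantum computers

**AMS subject classifications.** 90C30, 68Q12, 68Q25

## 1. Introduction.

This paper asks when a rotation count sequence, fixed in advance, gives Grover adaptive search a quadratic speedup on every objective function.

Grover adaptive search (GAS) [3] repeatedly applies Grover's algorithm [7] to seek a point better than the best yet seen. Dürr and Høyer's version [5] draws the number of rotations at random, following Boyer et al. [2], and starts afresh after each improvement. It reaches the best proportion $\alpha$ of the domain with expected effort $O(\alpha^{-1/2})$, even when objective values are repeated [1, §6]. This order is optimal [2].

Baritompa, Bulger and Wood [1] proposed instead a single deterministic sequence, built by maximising a benefit-to-cost ratio at each iteration. They noted that a constant count can leave the algorithm trapped, and took varying the count to be the remedy. Their simulations suggested that repeated objective values help.

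We show that varying the count is not enough. Every deterministic sequence which spends its effort in too few iterations can be trapped by a function tailored to it. The dividing line is $(\ln T)^{2+o(1)}$ iterations for effort $T$. We then show that maximising the benefit-to-cost ratio forces the sequence of [1] below this line. On some functions its expected effort is at least $N^{1-\varepsilon}$, where $N$ is the domain size, although classical pure random search needs at most $N^{\varepsilon}$. These are asymptotic results, and the large expectation comes from rare, long runs.

The closest earlier studies of the sequence are numerical. Liu and Koehler [9] computed more of its terms and introduced a dynamic variant, and other rules are compared in [6]. We know of no previous proof of a performance bound for it. Recent improvements to the constant in minimum finding use random counts [11].

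For plain search, Okamoto and Watanabe [10] showed that deterministic, geometrically growing counts can replace the random counts of [2]. Our lower bound shows that no such sequence, run without restarts, is safe for optimisation. Fixed schedules have also been analysed for approximate counting [12], and a Bayesian benefit-to-cost rule for search is studied in [8]. Diophantine approximation is used in [4] to fit a rotation count to given marked fractions. Here we fit the fractions to given counts.

**Outline.** Section 2 sets up the problem and notation. Section 3 constructs the trapping functions. Section 4 analyses the sequence of [1]. Section 5 gives two safe methods, which show that the lower bound is nearly sharp, and Section 6 concludes.

## 2. Optimisation problem and Grover adaptive search.

We wish to minimise a real function $f$ on a set $S$ of $N$ points. The *improving region* of a point consists of the points with strictly smaller value, and the proportion of $S$ it occupies is the *improving fraction*. We use the model of [1, Axiom 1], in which

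$$g_r(p)=\sin^2((2r+1)\theta),\qquad p=\sin^2\theta,\quad 0\le\theta\le\pi/2 .$$

**GAS with rotation count sequence $(r_n)$**

1. Sample a uniform point of $S$, at a cost of one evaluation.
2. For $n=1,2,\ldots$, do:
   - (a) Spend $r_n+1$ evaluations on a Grover search.
   - (b) With probability $g_{r_n}(p)$, where $p$ is the current improving fraction, move to a uniform point of the improving region. Otherwise stay.

Write $m_n=2r_n+1$. Let $P_n$ be the improving fraction after $n$ iterations, and $T_n=1+\sum_{i\le n}(r_i+1)$ the effort spent. For $T\ge1$, the number of iterations completed within effort $T$ is

$$\nu(T)=\max\{n:T_n\le T\}.$$

A *target* is a nonempty sublevel set of $f$, and $\alpha$ denotes its proportion of $S$. The *effort to success* $\tau$ is $T_n$ for the first $n$ at which the current point is in the target. Thus

$$\Pr(\tau>T)=\Pr(P_{\nu(T)}\ge\alpha).\tag{2.1}$$

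The sequence is *safe* if $\sqrt\alpha\,\mathbb E\tau$ is bounded over all finite $S$, all $f$ and all targets.

Throughout, $C$ denotes an absolute constant which may change between occurrences, and $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$. By integration, a bound $\Pr(\tau>T)\le C(T\sqrt\alpha)^{-\beta}$ with fixed $\beta>1$ gives $\mathbb E\tau=O(\alpha^{-1/2})$.

**Three elementary facts.** First, $|\sin m\theta|\le m|\sin\theta|$ gives

$$g_r(p)\le\min\{1,(2r+1)^2p\}.\tag{2.2}$$

Second, for integers $M\ge p^{-1/2}$,

$$\frac1M\sum_{r=0}^{M-1}g_r(p)\ge\frac14 .\tag{2.3}$$

This is trivial for $p=1$. Otherwise the average is $\frac12-\frac{\sin4M\theta}{4M\sin2\theta}$ by [2, Lemma 2]. If $\theta\le\pi/4$ then $M\sin2\theta\ge1$. If $\theta=\pi/2-\phi$ with $\phi<\pi/4$, the average is $\frac12+\frac{\sin4M\phi}{4M\sin2\phi}$, and either $4M\phi\le\pi$ or $M\sin2\phi\ge4M\phi/\pi>1$.

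Third, an improvement from fraction $p$ leaves an expected improving fraction of at most $p/2$. This holds because, of two independent uniform points of the improving region, the second is strictly better with probability at most $1/2$.

## 3. Trapping a fixed sequence.

In this section $(r_n)$ is any deterministic sequence. No single improving fraction need defeat all of its counts. We therefore cut the sequence into consecutive blocks and set a separate trap for each. The traps are arranged so that an escape from one has a fair chance of landing in the next.

**Resonance.** Let $\|x\|$ be the distance from $x$ to the nearest integer, and fix an integer $Q\ge2$. A finite set $I$ of iterations *resonates at scale $u$*, where $u$ is an integer, if there is an $x$ with

$$\tfrac23\,4^{-u}\le x\le\tfrac43\,4^{-u},\qquad \|m_ix\|\le1/Q\quad\text{for all } i\in I.\tag{3.1}$$

The iterations in $I$ are then all likely to fail at $\theta=\pi x$. A variant of Dirichlet's pigeonhole argument shows that resonance occurs at most scales.

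**LEMMA 3.1.** *A set $I$ fails to resonate at no more than $|I|\log_2Q$ scales.*

*Proof.* Suppose it fails at $u_1<\dots<u_J$, with $2^J>Q^{|I|}$. Consider the $2^J$ numbers $z=\sum_j\sigma_j4^{-u_j}$ with $\sigma_j\in\{0,1\}$. Two of them, $z$ and $z'$, have the same vector $(\lfloor Q\{m_iz\}\rfloor)_{i\in I}$, where braces denote fractional parts. Then $x=|z-z'|$ satisfies $\|m_ix\|\le1/Q$ for all $i\in I$. If $j$ is the first place where their coefficients differ, then $|x-4^{-u_j}|\le4^{-u_j}/3$. So $I$ resonates at $u_j$, a contradiction. □

**LEMMA 3.2.** *Let $n\ge2$ and $Q=64n^2$. Among any $U\ge1$ scales there is a scale $u$ for which $\{1,\dots,n\}$ splits into consecutive blocks $I_1,\dots,I_k$, each either a singleton or resonant at $u$, with*

$$k\le1+16\,n(\log_2n)^2/U.\tag{3.2}$$

*Proof.* Form a binary tree of blocks by repeatedly halving $\{1,\dots,n\}$, as evenly as possible, down to singletons. The sizes of the non-singleton blocks total at most $n\lceil\log_2n\rceil\le2n\log_2n$. Also $\log_2Q\le8\log_2n$. By Lemma 3.1 and averaging, at one of the $U$ scales at most $16n(\log_2n)^2/U$ non-singleton blocks fail to resonate. Starting from the root, split a block whenever it is one of these. Each split adds one block to the partition. □

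**The trapping function.** We can now build the objective function.

**THEOREM 3.3.** *Let $(r_i)$ be a deterministic sequence and suppose $n=\nu(T)\ge2$. Let $U$ and $N$ be positive integers with $4^U\le T$ and $N\ge128\,n^34^UT$. Then for some $k\ge1$ satisfying (3.2) there is a function on $N$ points, taking $k+2$ values, whose global minimisers form a target with*

$$\alpha\ge\frac{16^{-U}}{32n^2}\qquad\text{and}\qquad\Pr(\tau>T)\ge\tfrac14(8k)^{-k}.$$

*Proof.* Apply Lemma 3.2 to the $U$ smallest integers $u$ with $4^u\ge32n$. This gives blocks $I_1,\dots,I_k$, where $k\le n$, and a number $w=4^{-u}$ with

$$\frac{4^{-U}}{32n}\le w\le\frac1{32n}.$$

Call a block *long* if it is not a singleton. Put $\delta=1/(2TQ)$, and note that $\delta\le w/3$ because $4^U\le T$.

We first choose the angles. For $0\le j\le k$ let $a_j=3(k+1-j)w$. If $j\ge1$ and $I_j$ is long, take $x$ satisfying (3.1) for $I_j$, and let $y_j=qx$ be the least integer multiple of $x$ which is at least $a_j$. Then $y_j\le a_j+4w/3$ and $q\le7k$, so

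$$\|m_iy_j\|\le7k/Q\quad\text{for } i\in I_j .$$

For every other $j$, put $y_j=a_j$.

Each interval $[y_j,y_j+\delta]$ lies in $[a_j,a_j+5w/3]$, and hence in $[3w,8kw]\subseteq[3w,1/4]$. There the derivative of $N\sin^2\pi x$ is

$$\pi N\sin2\pi x\ge4\pi Nx\ge32Nw\ge128n^2T=1/\delta .$$

We may therefore choose $x_j\in[y_j,y_j+\delta]$ so that $p_j=\sin^2\pi x_j$ is a multiple of $1/N$.

Since $m_i\le2T$ for $i\le n$, we have $\|m_ix_j\|\le(7k+1)/Q\le1/(8n)$ whenever $i$ belongs to a long block $I_j$. For these pairs,

$$g_{r_i}(p_j)=\sin^2(\pi m_ix_j)\le\frac1{2n}.\tag{3.3}$$

Next, $x_{j-1}-x_j\ge w$ and $x_{j-1}\le8kw$. The function $(\sin^2\theta)/\theta$ increases on $(0,\pi/4]$, since $\tan\theta\le2\theta$ there. Hence

$$\frac{p_j}{p_{j-1}}\le\frac{x_j}{x_{j-1}}\le1-\frac1{8k}\qquad(1\le j\le k).\tag{3.4}$$

Also $p_0\le1/2$ and $p_k\ge(2x_k)^2\ge36w^2\ge16^{-U}/(32n^2)$.

Choose sets $S\supset S_0\supset\dots\supset S_k$ with $|S_j|=Np_j$. Define the *level* of a point to be the number of sets $S_j$ containing it, and let $f$ be minus the level. A point of level $j\le k$ has improving region $S_j$. The minimisers form $S_k$, so $\alpha=p_k$.

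We may generate a run of GAS from the following independent variables: the initial sample, a uniform point $Z_j$ of each $S_j$, and coins $\xi_{ij}$ succeeding with probability $g_{r_i}(p_j)$. At iteration $i$, a run at level $j$ moves to $Z_j$ if $\xi_{ij}$ succeeds. No variable is consulted twice, so the run has the correct law. Consider the event that

1. the initial sample lies outside $S_0$;
2. $Z_{j-1}\notin S_j$ for $1\le j\le k$; and
3. $\xi_{ij}$ fails whenever $i$ belongs to a long block $I_j$.

By (3.3) and (3.4), its probability is at least $\frac12\cdot(8k)^{-k}\cdot\frac12$.

On this event the run starts at level $0$, and each move from a level below $k$ raises the level by exactly one. We claim that the level is at most $j$ at the end of $I_j$. By induction it is at most $j-1$ at the start of $I_j$. A singleton block allows only one move, and during a long block the run cannot leave level $j$. This proves the claim. After $n$ iterations the level is therefore at most $k$, and so $\tau>T$. □

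**COROLLARY 3.4.** *Suppose a deterministic sequence has $\nu(T)=o((\ln T)^2/(\ln\ln T)^3)$ as $T\to\infty$ through some unbounded set, and let $0<\varepsilon<1/2$. For all large $T$ in that set and all $N\ge T^{1+\varepsilon}$, there is a function on $N$ points whose global minimisers satisfy $\alpha\ge T^{-\varepsilon}$ and $\Pr(\tau>T)\ge T^{-\varepsilon}$. Consequently, every safe deterministic sequence has*

$$\nu(T)=\Omega\!\left(\frac{(\ln T)^2}{(\ln\ln T)^3}\right).$$

*Proof.* Take $U=\lfloor(\varepsilon/2)\log_{16}T\rfloor$. Since $n=T^{o(1)}$, Theorem 3.3 applies for large $T$ and gives $\alpha\ge T^{-\varepsilon}$. By (3.2), $k=o(\ln T/\ln\ln T)$, so $(8k)^{-k}=T^{-o(1)}$. For these functions $\sqrt\alpha\,\mathbb E\tau\ge T^{1-3\varepsilon/2}$, which is unbounded. □

## 4. Baritompa, Bulger and Wood's method.

The sequence of [1, §7] is designed for the *continuous model*, in which $S=[0,1]$, $f(x)=x$ and the target is $[0,\alpha)$. Throughout this section $P_n$ refers to that model, and $e_n=\mathbb EP_n$.

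The benefit of using $r$ rotations at iteration $n$ is the expected decrease in the improving fraction,

$$B_n(r)=\tfrac12\,\mathbb E[P_{n-1}\,g_r(P_{n-1})]\le e_{n-1}/2 .$$

The count $r_n$ is the least maximiser of $B_n(r)/(r+1)$ over integers $r\ge0$. We write $b_n$ for the maximum, so that $e_n=e_{n-1}-b_n(r_n+1)$. We call the result, which begins $0,0,0,1,1,0,1,1,2,\ldots$, the *greedy sequence*.

**LEMMA 4.1.** *For the greedy sequence the following hold.*

- (a) $\mathbb E[P_{n-1};P_{n-1}\ge y]\le12\,b_ny^{-1/2}$ *for $n\ge1$ and $0<y\le1$.*
- (b) $e_{\nu(T)}\le2(68/T)^2$ *for $T\ge1$.*
- (c) $\Pr(P_n>1/(8T_n^2))\ge1/2$ *for $n\ge0$.*
- (d) $T_n\le69\,T_{n-1}$ *for $n\ge1$.*

*Proof.* (a) Put $M=\lceil y^{-1/2}\rceil$. By (2.3),

$$\tfrac18\,\mathbb E[P_{n-1};P_{n-1}\ge y]\le\frac1M\sum_{r<M}B_n(r)\le\frac{M+1}2\,b_n\le\tfrac32\,b_ny^{-1/2}.$$

(b) For $y=e_{n-1}/2$ the left side of (a) is at least $e_{n-1}/2$, so $b_n\ge e_{n-1}^{3/2}/34$. By convexity of $x^{-1/2}$,

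$$e_n^{-1/2}\ge e_{n-1}^{-1/2}+(r_n+1)/68 .$$

Hence $e_n\le(68/T_n)^2$. Now take $n=\nu(T)+1$ and use $e_{n-1}\le2e_n$.

(c) By (2.2), iteration $i$ moves from $p>y$ into $[0,y]$ with probability $g_{r_i}(p)y/p\le m_i^2y$. Thus $\Pr(P_n\le y)\le(1+\sum_{i\le n}m_i^2)y\le4T_n^2y$.

(d) By (c), $e_{n-1}\ge1/(16T_{n-1}^2)$. So $r_n+1\le e_{n-1}/(2b_n)\le17e_{n-1}^{-1/2}\le68T_{n-1}$. □

**The greedy sequence uses few iterations.** The next proof compares the chosen count with its neighbours on either side. Cost is linear in the count, so the second differences of the benefit at the chosen count cannot be positive. This forces each iteration to remove a fixed proportion of a suitable potential.

**THEOREM 4.2.** *The greedy sequence has $\nu(T)=O(\ln T\,\ln\ln T)$.*

*Proof.* For an integer $H\ge1$ put

$$\varphi_H(p)=p\min\{1,H^2p\},\qquad A_n^H=\mathbb E\,\varphi_H(P_n).$$

Then $A_n^H$ is nonincreasing in $n$. For $n\le\nu(T)$, Lemma 4.1(c) gives $1\ge A_n^H\ge\mathbb EP_n^2\ge1/(128T^4)$. So only $O(\ln T)$ of these iterations can reduce $A^H$ by a fixed proportion, uniformly in $H$.

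Fix an iteration $n$, and abbreviate $P=P_{n-1}=\sin^2\Theta$, $r=r_n$, $m=m_n$, $b=b_n$ and $g=g_r(P)$. Thus $\mathbb E[Pg]=2b(r+1)$. Since $\varphi_H(p)/p$ is nondecreasing, the mean of $\varphi_H$ over $[0,p]$ is at most $\varphi_H(p)/2$. Therefore

$$A_{n-1}^H-A_n^H\ge\tfrac12\,\mathbb E[g\,\varphi_H(P)].\tag{4.1}$$

*Small counts.* Suppose $r<136$. By Lemma 4.1(a),

$$\mathbb E[P^2;P\le y]\le\int_0^y\mathbb E[P;P\ge z]\,dz\le24b\sqrt y .$$

Choose $\sqrt y=(r+1)/(24m^2)$. Then (2.2) gives $\mathbb E[Pg;P\le y]\le b(r+1)$, so $\mathbb E[Pg;P>y]\ge b(r+1)$. Hence

$$\mathbb E[P^2g]\ge yb\ge yB_n(0)=\tfrac y2A_{n-1}^1 .$$

Here $y$ is bounded below by a positive absolute constant. By (4.1), the iteration reduces $A^1$ by a fixed proportion. So there are $O(\ln T)$ such iterations.

*Large counts.* Put $H_l=68\cdot2^{2^l}$, so that $H_0=136$ and $H_{l+1}=H_l^2/68$. Suppose $H_l\le r<H_{l+1}$, and write $H=H_l$. For $1\le j\le H$, the choice of $r$ gives

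$$B_n(r+j)+B_n(r-j)\le b(r+j+1)+b(r-j+1)=2B_n(r).$$

We also have the identity

$$g_{r+j}(p)+g_{r-j}(p)-2g_r(p)=2(1-2g_r(p))\sin^2 2j\theta .$$

Together these give $\mathbb E[P(1-2g)\sin^22j\Theta]\le0$. Averaging over $j$, we obtain

$$\mathbb E[Pg\,\kappa(\Theta)]\ge\tfrac12\mathbb E[P\kappa(\Theta)],\qquad\text{where }\ \kappa(\theta)=\frac1H\sum_{j=1}^H\sin^22j\theta.\tag{4.2}$$

For all $p$ we have $\kappa(\theta)\le4\min\{1,H^2p\}$. For $p\le1/2$ we also have $\kappa(\theta)\ge\frac14\min\{1,H^2p\}$. Indeed, if $\theta\le\pi/(4H)$ then $\sin2j\theta\ge4j\theta/\pi$, which gives $\kappa(\theta)\ge H^2p/2$. Otherwise $\sin2\theta\ge1/H$, and

$$H\kappa(\theta)=\frac{2H+1}4-\frac{\sin(2(2H+1)\theta)}{4\sin2\theta}\ge\frac H4 .$$

Combining these bounds with (4.1), (4.2) and Lemma 4.1(a) at $y=1/2$ gives

$$A_{n-1}^H-A_n^H\ge\tfrac18\mathbb E[Pg\kappa]\ge\tfrac1{16}\mathbb E[P\kappa]\ge\tfrac1{64}\mathbb E[\varphi_H(P);P\le\tfrac12]\ge\tfrac1{64}(A_{n-1}^H-17b).$$

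Finally, by (2.2) and $H\le m\le2(r+1)$,

$$2b(r+1)=\mathbb E[Pg]\le\frac{m^2}{H^2}A_{n-1}^H\le\frac{4(r+1)^2}{H^2}A_{n-1}^H .$$

As $r+1\le H^2/68$, it follows that $A_{n-1}^H\ge34b$. The iteration therefore removes at least $1/128$ of $A^H$.

So each range $H_l\le r<H_{l+1}$ accounts for $O(\ln T)$ iterations. Only $O(\ln\ln T)$ ranges contain counts below $T$. □

**Where the greedy sequence fails.** Theorems 3.3 and 4.2 combine as follows.

**THEOREM 4.3.** *Fix $0<\varepsilon<1$. For all large $N$ there is a function on $N$ points, with $O((\ln\ln N)^3)$ values and at least $N^{1-\varepsilon}$ global minimisers, for which the effort needed by the greedy sequence to find a minimiser satisfies*

$$\Pr(\tau>N^{1-\varepsilon/2})\ge\exp(-(\ln\ln N)^4).$$

*In particular, $\mathbb E\tau\ge N^{1-\varepsilon}$. The implied constant depends on $\varepsilon$.*

*Proof.* Take $T=N^{1-\varepsilon/2}$ and $U=\lfloor(\varepsilon/2)\log_{16}N\rfloor$. Then $4^U\le N^{\varepsilon/4}$, and $n=O(\ln N\ln\ln N)$ by Theorem 4.2. For large $N$, Theorem 3.3 applies and gives $\alpha\ge N^{-\varepsilon}$ and $k=O((\ln\ln N)^3)$. Hence $k\ln(8k)=o((\ln\ln N)^4)$. The last claim follows from $\mathbb E\tau\ge T\Pr(\tau>T)$. □

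**REMARK 1.** On these functions pure random search has expected effort at most $N^\varepsilon$, and Dürr and Høyer's method $O(N^{\varepsilon/2})$. Capping the greedy counts at $\lceil\sqrt N\rceil$ does not restore safety. The cap leaves $\Pr(\tau>\sqrt N)$ unchanged, so the expected effort is still at least $N^{1/2-o(1)}$.

**Where the greedy sequence succeeds.** The failure above needs more than one trap, as the second part of the next theorem shows.

**THEOREM 4.4.** *The greedy sequence has $\mathbb E\tau\le C\alpha^{-1/2}$ in the continuous model, and also for every function on a finite set which takes just two values.*

*Proof.* In the continuous model, (2.1), Markov's inequality and Lemma 4.1(b) give $\Pr(\tau>T)\le C/(\alpha T^2)$, which suffices.

Now let $f$ take two values, with the minimisers occupying a proportion $\alpha=\sin^2\theta_0$. Put $n=\nu(T)$, $R=T_n\theta_0$ and

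$$F(\theta)=\prod_{i=1}^n\cos^2m_i\theta .$$

Then $\Pr(\tau>T)\le F(\theta_0)$, and $R\ge T\sqrt\alpha/69$ by Lemma 4.1(d). It is enough to show that $F(\theta_0)\le CR^{-5/4}$. We may assume that $R$ exceeds a large absolute constant. We bound a local average of $F$ using the continuous model, and then pass to the value at $\theta_0$.

Let $s=\nu(T_n/2)$. Iterations $s+1,\dots,n$ cost at least $T_n/2$, and their total benefit is at most $e_s\le CT_n^{-2}$. So one of them has $b_i\le CT_n^{-3}$. As $P_n\le P_{i-1}$, Lemma 4.1(a) gives

$$\Pr(P_n\ge y)\le C(T_n^2y)^{-3/2}.\tag{4.3}$$

The density $\rho_i$ of $P_i$ satisfies $\rho_i=(1-g_{r_i})\rho_{i-1}+J_i$, where $\rho_0=J_0=1$ and

$$J_i(p)=\mathbb E[g_{r_i}(P_{i-1})/P_{i-1};\,P_{i-1}>p].$$

The probability of first entering $[0,p]$ at step $i$ is $pJ_i(p)$. So for $p=\sin^2\theta$,

$$\rho_n(p)\ge F(\theta)\sum_{i=0}^nJ_i(p)=F(\theta)\,\frac{\Pr(P_n\le p)}p .$$

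For $\theta_0/2\le\theta\le\pi/2$, (4.3) gives $\Pr(P_n\le p)\ge1/2$. Since $dp/p=2\cot\theta\,d\theta$, a second use of (4.3) gives

$$\int_{\theta_0/2}^{\pi/2}F(\theta)\cot\theta\,d\theta\le CR^{-3}.\tag{4.4}$$

Let $W=[\theta_0/2,\min\{3\theta_0/2,\pi/2\}]$ and $\eta=R^{-3/4}$. On the part of $W$ where $\cos\theta\ge\eta$ we have $\tan\theta\le3\theta_0/(2\eta)$. By (4.4), this part contributes at most $C\theta_0R^{-9/4}$ to $\int_WF$. The rest of $W$ has length at most $C\eta$ and is empty unless $\theta_0\ge1/2$. On it $F\le\eta^2$, because $r_1=0$. So it too contributes at most $C\theta_0R^{-9/4}$. Using $F(\pi-\theta)=F(\theta)$, we obtain

$$\int_{\theta_0/2}^{3\theta_0/2}F(\theta)\,d\theta\le C\theta_0R^{-9/4}.\tag{4.5}$$

We finish with a standard reproducing kernel argument. Fix a Schwartz function $\psi$ with $\int\psi(x)e^{i\xi x}dx=1$ for $|\xi|\le4$. Since $F$ is a trigonometric polynomial of degree at most $4T_n$,

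$$F(\theta_0)=\int_{\mathbb R}F(\theta_0+x/T_n)\,\psi(x)\,dx .$$

By (4.5), the range $|x|\le R/2$ contributes at most $CT_n\theta_0R^{-9/4}=CR^{-5/4}$. The remainder is at most $CR^{-2}$, since $0\le F\le1$ and $\psi$ decays rapidly. □

## 5. Two safe methods.

This section shows that the exponent $2$ in Corollary 3.4 is sharp, and that determinism is essential to it. Both methods are simple adaptations of the geometric growth used in [2, 10]. Neither consults the outcome of any iteration when choosing a count.

**Sweep method**

1. For $t=0,1,2,\ldots$, repeat 11 times:
   - (a) Use the counts $(3^j-1)/2$ for $j=0,1,\dots,t$, in that order.

**Paired random method**

1. For $t=0,1,2,\ldots$, repeat 22 times:
   - (a) Draw $r$ uniformly from $\{0,\dots,3^t-1\}$, and use the counts $r$ and $3^t-1-r$.

**THEOREM 5.1.** *The sweep method is safe and has $\nu(T)=O((\ln T)^2)$. The paired random method is safe when the expectation includes its random draws, and every realisation has $\nu(T)=O(\ln T)$.*

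*Proof.* Call one execution of (a) a *pass*, and the passes with a given $t$ *round $t$*. Suppose a pass in round $t$ starts from $p=\sin^2\theta\ge9^{-t}$.

In the sweep method, the least $j\ge0$ with $3^j\theta\ge\pi/4$ satisfies $j\le t$ and $3^j\theta\le3\pi/4$. So the pass finds an improvement with probability at least $1/2$. In the random method it does so with probability at least $1/4$, by (2.3).

The first improvement at least halves the improving fraction in expectation, and the fraction never increases. So a pass multiplies $\mathbb E[P;P\ge9^{-t}]$, where $P$ is the current fraction, by at most $3/4$ or $7/8$ respectively. Both $(3/4)^{11}$ and $(7/8)^{22}$ are below $1/18$. If $d_t$ is the expected improving fraction after round $t$, then

$$d_t\le d_{t-1}/18+9^{-t},\qquad d_{-1}\le1 .$$

By induction, $d_t\le2\cdot9^{-t}$.

In both methods the cost of round $t$ is nonrandom and lies between $3^t$ and $44\cdot3^t$. Round $t$ is therefore complete by effort $66\cdot3^t$. Markov's inequality gives $\Pr(\tau>T)\le2\cdot198^2/(\alpha T^2)$ for all $T\ge1$, so both methods are safe.

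Finally, $O(\ln T)$ rounds begin within effort $T$, and round $t$ has $11(t+1)$ or $44$ iterations respectively. □

**REMARK 2.** By Corollary 3.4, every realisation of the paired random method is unsafe when regarded as a deterministic sequence. Its safety depends on the objective function being chosen without knowledge of the draws.

## 6. Conclusion.

A deterministic rotation count sequence can give the quadratic speedup, in expectation, on every objective function. To do so it needs $(\ln T)^{2+o(1)}$ iterations within effort $T$, whereas a random sequence needs only $O(\ln T)$. The greedy sequence of [1] has expected effort $O(\alpha^{-1/2})$ in its design model and for plain search. The rule defining it, however, keeps its iterations too few for general optimisation.

Our counterexamples are asymptotic and finely tuned, so they do not conflict with the simulations in [1]. We have not determined the expected effort of the greedy sequence on injective functions with a finite domain. A factor of $(\ln\ln T)^3$ also remains between Corollary 3.4 and Theorem 5.1. The lower bound does not cover rules which change their counts in response to improvements, such as the dynamic method of [9].

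## REFERENCES

[1] W. P. Baritompa, D. W. Bulger and G. R. Wood, Grover's quantum algorithm applied to global optimization, SIAM J. Optim., 15 (2005), pp. 1170–1184. Section numbers refer to University of Canterbury Report UCDMS2004/22.

[2] M. Boyer, G. Brassard, P. Høyer and A. Tapp, Tight bounds on quantum searching, Fortschr. Phys., 46 (1998), pp. 493–506.

[3] D. W. Bulger, W. P. Baritompa and G. R. Wood, Implementing pure adaptive search with Grover's quantum algorithm, J. Optim. Theory Appl., 116 (2003), pp. 517–529.

[4] S. Dolev, I. Pitowsky and B. Tamir, Grover's quantum search algorithm and Diophantine approximation, arXiv:quant-ph/0507234 (2005).

[5] C. Dürr and P. Høyer, A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014 (1996).

[6] L. Giuffrida, D. Volpe, G. A. Cirillo, M. Zamboni and G. Turvani, Engineering Grover adaptive search: exploring the degrees of freedom for efficient QUBO solving, IEEE J. Emerg. Sel. Top. Circuits Syst., 12 (2022), pp. 614–623.

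[7] L. K. Grover, A fast quantum mechanical algorithm for database search, Proceedings of the 28th Annual ACM Symposium on Theory of Computing (1996).

[8] R. A. Guţoiu, B.-C. Ciobanu and P. G. Popescu, Adaptive complete quantum search with unknown number of solutions, arXiv:2610.06364 (2026).

[9] Y. Liu and G. J. Koehler, Using modifications to Grover's search algorithm for quantum global optimization, European J. Oper. Res., 207 (2010), pp. 620–632.

[10] K. Okamoto and O. Watanabe, Deterministic application of Grover's quantum search algorithm, Proceedings of COCOON 2001, Springer (2001).

[11] S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141 (2026), §10.24.1.

[12] R. Venkateswaran and R. O'Donnell, Quantum approximate counting with nonadaptive Grover iterations, arXiv:2010.04370 (2020).
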